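# Horizon-Free Small-Loss Guarantees for Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial linear bandits with losses in $[0,1]$, a small-loss bound controls regret in terms of the total loss $L^*$ of the best action. For general action sets, the known bounds of this kind grow with the horizon $T$, even when $L^*=0$. We show that this growth can be removed. For every compact action set in $\mathbb R^d$, convex or not, we give an algorithm that knows neither $T$ nor $L^*$ and has expected regret
$$O\Big(d\sqrt{L^*\log(2+L^*)}+d^2\log(2d)\Big).$$
This is optimal up to the displayed logarithms. The algorithm also handles infinite policy classes with metric entropy $O(\rho^{-\alpha})$. When some policy has zero loss, its expected total loss is bounded for every $\alpha<1$, and no such guarantee is possible for $\alpha\ge1$.

Our lower bound covers every number of actions $N$ between $d$ and $2^d$. In particular, it gives the tight worst-case rate $\Omega(\sqrt{dT\log(2N/d)})$ for a fixed set of $N$ actions. The algorithm combines mirror descent on a tree of partitions with clipped estimates of loss differences. It is not computationally efficient.

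## 1 Introduction

Linear bandits model repeated decisions, such as routing, in which actions are described by features and only the cost of the chosen action is revealed. Against an adversary, the optimal regret in dimension $d$ over $T$ rounds is $d\sqrt T$, up to logarithmic factors [DHK07, BCK12].

This rate is pessimistic when some action is nearly perfect. Small-loss, or first-order, bounds replace $T$ by the total loss $L^*$ of the best action. For multi-armed bandits the replacement is complete: there are regret bounds in which $T$ does not appear [LST18]. In particular, if one arm never incurs a loss, the learner's loss stays bounded however long the game lasts.

For linear bandits, Ito, Hirahara, Soma and Yoshida [IHSY20] obtained regret $d\sqrt{L^*}+d^2$, up to factors polylogarithmic in $d$ and $T$. Lee, Luo, Wei and Zhang [LLWZ20] obtained high-probability small-loss bounds, which also contain $\log T$. For fixed $L^*$, these guarantees diverge as the game continues. To our knowledge, it has remained open whether regret on a general action set can be bounded by a function of $d$ and $L^*$ alone. We answer this question affirmatively, with a nearly optimal function.

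The usual approach to an infinite action set is to discretize it at a radius $\rho$. This costs $\rho T$ in approximation error and at least $d\log(1/\rho)$ in complexity, so no radius removes the horizon. Moreover, the desired statement is false under observation noise. Learning a pure qubit state is a linear bandit with Bernoulli observations and a zero-loss action, and its regret is $\Omega(\log T)$ [LTT24]. A horizon-free algorithm must therefore use the fact that, in the adversarial model, the loss of the chosen action is observed exactly.

### 1.1 Our Contributions and Techniques

We develop an algorithm, TreeClip, and prove the following results.

- **Compact action sets.** The regret is $O(d\sqrt{L^*\log(2+L^*)}+d^2\log(2d))$, simultaneously for all $T$ (Theorem 2).
- **Infinite policy classes.** For metric entropy $O(\rho^{-\alpha})$ with $\alpha<1$, the expected loss is at most $(1+\varepsilon)L^*$ plus a quantity independent of $T$. Discretizing at one scale leaves a term of order at least $T^{\alpha/(1+\alpha)}$. The threshold $\alpha=1$ is sharp (Theorem 3).
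- **Lower bounds.** With $N$ fixed actions and $\Gamma=\ln(2N/d)$, regret $\Omega(\sqrt{dL^*\Gamma}+d\Gamma)$ is unavoidable for all $d\le N\le2^d$ (Theorem 4). At $N=2^d$ this is $\Omega(d\sqrt{L^*}+d^2)$.

TreeClip learns at all scales at once. Its learning rates increase so quickly with the resolution that the entropy costs of the scales are summable. Standard bandit estimates are too large for such learning rates, because their size is proportional to the observed loss.

We therefore clip. To compare two actions at distance $\rho$, we truncate both losses at a height $h\gg\rho$. This changes their difference by at most $\rho$, and it changes nothing unless both losses exceed $h/2$. The error is thus a tiny *fraction* of the loss of the compared actions.

To charge this error to the learner, the compared actions must not be much worse than the learner's average action. We reweight the tree so that leverage is bounded at every level. For nonnegative linear losses, this bounds the largest loss at each level by a multiple of the mean.

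### 1.2 Other Related Work

Small-loss bounds are known for contextual bandits with finitely many arms and experts [ABL18] and, recently, for feedback graphs [ZZLM26]. The latter work uses a fixed-point sampling rule to pay for estimation variance with the learner's own loss. Our coarsest level follows the same principle. With other forms of feedback, multiscale potentials give bounded total loss in contextual search [LPS21], and Sakaue [Sak26] studies small-loss regret with subgradient feedback.

Chaining and nested entropies have been used with partial feedback in [CGGG17, MMRZ22]. Our reweighting lemma is a multilevel version of a theorem of Cohen et al. [CLM+15] on reducing leverage scores. Sawarni, Pal and Barman [SPB23] bound the maximum of a nonnegative linear reward by $d+1$ times its mean under a distribution obtained from the John ellipsoid. Lemma 3(c) is a comparison of the same kind, for a distribution that must stay close to a prescribed one.

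## 2 Problem Formulation and Preliminaries

We write $(a)_+=\max\{a,0\}$, and $M^+$ denotes the pseudoinverse of $M$.

The learner is given a set $\mathcal U$ of policies with a pseudometric $\mathrm{dist}$. An oblivious adversary fixes feature maps $x_t:\mathcal U\to\mathbb R^d$ and vectors $\theta_t\in\mathbb R^d$. The losses $\ell_t(u)=\langle\theta_t,x_t(u)\rangle$ must satisfy
$$0\le\ell_t(u)\le1,\qquad|\ell_t(u)-\ell_t(u')|\le\mathrm{dist}(u,u')\qquad\text{for all }u,u'\in\mathcal U.$$
In round $t$ the learner sees $x_t$, chooses $u_t$, and observes only $y_t=\ell_t(u_t)$. Define
$$L^*=\inf_{u\in\mathcal U}\sum_{t=1}^T\ell_t(u),\qquad R_T=\mathbb E\sum_{t=1}^Ty_t-L^*.$$
Let $\mathcal N(\rho)$, assumed finite, be the least number of parts in a partition of $\mathcal U$ into sets of diameter at most $\rho$.

The standard linear bandit on a compact set $\mathcal X\subset\mathbb R^d$ is the case $\mathcal U=\mathcal X$ and $x_t(u)=u$. Here the Lipschitz condition holds automatically for the norm on $\mathrm{span}(\mathcal X)$ with unit ball $\mathrm{conv}(\mathcal X\cup-\mathcal X)$. The usual volume argument gives
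$$\mathcal N(\rho)\le(5/\rho)^d\qquad(0<\rho\le1).\tag{1}$$

### 2.1 Mirror Descent on Nested Partitions

Fix radii $\rho_0\ge\rho_1\ge\cdots>0$ and a smallest partition for each radius. Let $\mathcal C_j$ be the common refinement of the partitions for $\rho_0,\dots,\rho_j$. Its nonempty parts are the *cells* of level $j$. Cells of different levels are regarded as distinct nodes. For $j\ge1$, a cell $c\in\mathcal C_j$ has a parent $a(c)\in\mathcal C_{j-1}$. Write $c_j(u)$ for the level-$j$ cell containing $u$, and put
$$H_j=\sum_{i=0}^j\ln\mathcal N(\rho_i).$$

A *flow* $p$ assigns positive masses to cells, so that level $0$ has total mass one and each cell's mass is the sum of its children's masses. Given summable weights $w_j>0$, define
$$\Phi_u(p)=\sum_{j\ge0}w_j\ln\frac1{p_{c_j(u)}},\qquad D(p',p)=\sum_{j\ge0}w_j\sum_{c\in\mathcal C_j}p'_c\ln\frac{p'_c}{p_c}.$$
Let $p^1$ be the flow that is uniform on level $0$ and divides every cell's mass equally among its children. Then $\Phi_u(p^1)\le\sum_jw_jH_j$.

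Let $\mathcal P_t$ be the set of flows that divide mass equally at every cell of level $t$ or deeper. For a function $g$ on $\mathcal C_j$, write $\langle p,g\rangle=\sum_{c\in\mathcal C_j}p_cg(c)$ and $g(u)=g(c_j(u))$.

**Lemma 1.** *Let $p\in\mathcal P_t$, let $j\le t$, and let $g:\mathcal C_j\to[-w_j,w_j]$. The function $p'\mapsto\langle p',g\rangle+D(p',p)$ has a minimizer $p^+$ in $\mathcal P_t$, and every $u\in\mathcal U$ satisfies*
$$\langle p,g\rangle-g(u)\le\Phi_u(p)-\Phi_u(p^+)+\frac{\langle p,g^2\rangle}{w_j},$$
*provided that $\Phi_u(p)$ is finite.*

### 2.2 Spanners

Every finite family of vectors in $\mathbb R^d$ has a *barycentric spanner*: at most $d$ members in terms of which every member can be written with coefficients in $[-1,1]$ [AK08]. We also need a variant that respects an ordering.

**Lemma 2.** *Let $\phi_1,\dots,\phi_n\in\mathbb R^d$ and $\kappa\in(0,1)$. There is a set $\mathcal B\subseteq\{1,\dots,n\}$ of size at most $d\log_2(1/\kappa)$ with the following property. Whenever the numbers $f_i=\langle\theta,\phi_i\rangle$ are all nonnegative,*
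$$f_i\le2\sum_{b\in\mathcal B,\ b\le i}f_b+2d\kappa\max_kf_k\qquad\text{for every }i.$$

Lemmas 1 and 2 are proved in Appendix A.

## 3 Our Algorithm TreeClip and Main Results

The parameters of TreeClip are the radii $(\rho_j)$ and a number $0<\gamma\le1/(100d)$. Put $\gamma_j=\gamma^{(j+1)^2}$ for $j\ge0$, and $w_0=8/\gamma$. For $j\ge1$, put
$$h_j=\frac{\rho_{j-1}}{\gamma_j},\qquad w_j=\frac{\rho_{j-1}}{\gamma_j^6},\qquad r_j=\frac{\gamma_j}{\gamma_{j-1}}=\gamma^{2j+1},\qquad\Lambda_j=\log_2\frac1{\gamma_j}.$$
We will use $\sum_{i\ge j}\gamma_i\le2\gamma_j$ and
$$\sum_{j\ge1}14d^2\Lambda_jr_j=14(d\gamma)^2\cdot\gamma\log_2\frac1\gamma\cdot\sum_{j\ge1}(j+1)^2\gamma^{2j-2}\le4(d\gamma)^2\le d\gamma.\tag{2}$$

Each round has two parts. Part I reweights the current flow, and Part II chooses a policy and forms a loss estimate. In the next two subsections we fix a round $t$, drop its index, and condition on the past. The level-$t$ cells are called *leaves*. Each leaf $z$ has a fixed representative policy, whose feature vector and loss are denoted by $x(z)$ and $\ell(z)$.

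### 3.1 Part I: Reweighting the Tree

Assign a factor $v_c\in[0,1]$ to each cell of level at most $t$. For a leaf $z$, let $V_z$ be the product of the factors of $z$ and all its ancestors. For a cell $c$, summing over the leaves inside it, define
$$V_c=\sum_{z\subseteq c}\frac{p_z}{p_c}V_z,\qquad\phi_c=\sum_{z\subseteq c}\frac{p_z}{p_c}V_z\,x(z).$$
Let $M_j=\sum_{c\in\mathcal C_j}p_c\phi_c\phi_c^\top$.

Let $\nu_c$ be the distribution on the leaves inside $c$ that is proportional to $p_zV_z$. If $V_c=0$, take it proportional to $p_z$ instead. Write $\mu_c=\mathbb E_{z\sim\nu_c}x(z)$, so that $\phi_c=V_c\mu_c$. The analysis also uses the following quantities, which the learner does not know:
$$m_c=\langle\theta,\mu_c\rangle,\qquad f_c=\langle\theta,\phi_c\rangle=V_cm_c,\qquad s=\sum_zp_zV_z\ell(z).$$
They are nonnegative, and $\sum_{c\in\mathcal C_j}p_cf_c=s$ for every $j\le t$.

**Lemma 3.** *There are factors $(v_c)$, depending only on $p$ and the features, such that for every $j\le t$:*

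*(a) $\gamma_j\phi_c\phi_c^\top\preceq M_j$ for all $c\in\mathcal C_j$;*

*(b) the cells $c\in\mathcal C_j$ with $v_c<1$ have total mass at most $d\gamma_j$;*

*(c) $f_c\le s/\gamma_j$ for all $c\in\mathcal C_j$.*

*Proof.* Fix $\lambda>0$. For $c\in\mathcal C_j$, the number $\sigma^\lambda_c=\phi_c^\top(M_j+\lambda I)^{-1}\phi_c$ is a continuous function of $v$. Consider the map that replaces each $v_c$ by the projection of $v_c+1-\gamma_j\sigma_c^\lambda$ onto $[0,1]$. By Brouwer's theorem it has a fixed point.

At a fixed point, $\gamma_j\sigma_c^\lambda>1$ would force $v_c=0$, and hence $\phi_c=0$, a contradiction. Thus $\gamma_j\sigma_c^\lambda\le1$, which means $\gamma_j\phi_c\phi_c^\top\preceq M_j+\lambda I$. Moreover, $v_c<1$ forces $\gamma_j\sigma_c^\lambda=1$. Since $\sum_{c\in\mathcal C_j}p_c\sigma_c^\lambda\le d$, the fixed point satisfies (b).

Now take a convergent sequence of fixed points with $\lambda\to0$. The limit satisfies (a). It also satisfies (b), because a factor whose limit is below one is eventually below one.

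For (c), let $F=\max_{c\in\mathcal C_j}f_c$. By (a) and nonnegativity,
$$\gamma_jF^2\le\theta^\top M_j\theta=\sum_{c\in\mathcal C_j}p_cf_c^2\le Fs.\qquad\square$$

### 3.2 Part II: Queries and Clipped Estimates

For $c\in\mathcal C_0$, put $\sigma_c=\phi_c^\top M_0^+\phi_c$ and $\tau_c=1-\gamma\sigma_c/2$. Lemma 3(a) gives $\tau_c\in[1/2,1]$, and we have $\sum_cp_c\sigma_c\le d$. Define
$$s'=\sum_{c\in\mathcal C_0}p_c\tau_cf_c\in[s/2,\,s].$$

Let $W_c$ be the smallest value of $V$ among $c$ and its ancestors. For a cell $c$ with parent $a$, let $\delta_c=(1-V_c/V_a)_+$, with $\delta_c=0$ if $V_a=0$. For each $1\le j\le t$, the learner selects two sets of cells.

- The set $\mathcal E_j\subseteq\mathcal C_j$ indexes a barycentric spanner of the vectors $W_c(\mu_c-\mu_{a(c)})$, $c\in\mathcal C_j$. The coefficients of the vector of $c$ are denoted by $\beta_e(c)\in[-1,1]$, $e\in\mathcal E_j$.
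- The set $\mathcal B_j\subseteq\mathcal C_{j-1}$ is given by Lemma 2, with $\kappa=\gamma_j$, for the vectors $\phi_a$, $a\in\mathcal C_{j-1}$, listed in nonincreasing order of $V_a$.

A *query* consists of a weight, a distribution over leaves, and a rule that turns the observed loss $y$ into an estimate $g$. There are three kinds, and $Z$ denotes the total weight of all queries.

**Base queries.** Each $b\in\mathcal C_0$ has a query with weight $p_bV_b\tau_b$ and distribution $\nu_b$. It returns
$$g(c)=\frac{Zy}{\tau_b}\,\phi_c^\top M_0^+\phi_b,\qquad c\in\mathcal C_0.$$

**Difference queries.** Each $e\in\mathcal E_j$ has two queries, each of weight $\gamma_j^2W_e$, with distributions $\nu_e$ and $\nu_{a(e)}$. They return
$$g(c)=\pm Z\gamma_j^{-2}\beta_e(c)\min\{y,h_j\},\qquad c\in\mathcal C_j,$$
with the plus sign for $\nu_e$ and the minus sign for $\nu_{a(e)}$.

**Bonus queries.** Each $b\in\mathcal B_j$ has a query with weight $\gamma_j^2V_b$ and distribution $\nu_b$. It returns
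$$g(c)=-2Z\gamma_j^{-2}\delta_c\min\{y,h_j\},\qquad c\in\mathcal C_j.$$

Base queries estimate the losses of coarse cells, and difference queries refine these estimates one level at a time. A downweighted cell receives only part of its refinement. Bonus queries ensure that the missing part does not cause its loss to be overestimated.

> **Algorithm 1: TreeClip**
>
> Start from the flow $p^1$. For $t=1,2,\dots$:
>
> 1. Compute factors as in Lemma 3 for the flow $p^t$ and the features $x_t$.
> 2. Select a query with probability equal to its weight divided by $Z$.
> 3. Draw a leaf from the query's distribution, play its representative, and form $g$ from the observed loss.
> 4. Set $p^{t+1}=\arg\min_{p\in\mathcal P_t}\{\langle p,g\rangle+D(p,p^t)\}$.

For a fixed loss sequence and horizon, the algorithm has finitely many possible trajectories, so no measurability issue arises. The next two lemmas are proved in Appendix B.

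**Lemma 4.** *For every $u\in\mathcal U$,*
$$\mathbb E[\langle p,g\rangle-g(u)]\ge(1-d\gamma)s-\ell(u)-\rho_t.$$

**Lemma 5.** *We have $1-3d\gamma\le Z\le2$ and $Z\,\mathbb Ey\le s'+d\gamma s$. Moreover, if $J$ is the random level on which $g$ is defined, then $|g|\le w_J$ and*
$$\mathbb E\big[\langle p,g^2\rangle/w_J\big]\le s-s'+\gamma\,\mathbb Ey.$$

### 3.3 Main Result

**Theorem 1.** *Suppose that $K=\sum_{j\ge0}w_j(1+H_j)$ is finite. Then, for every $T$ and every $u\in\mathcal U$, TreeClip satisfies*
$$(1-8d\gamma)\,\mathbb E\sum_{t=1}^Ty_t\le\sum_{t=1}^T\ell_t(u)+K.$$

*Proof.* Write $\mathbb E_t$ for expectation given the history before round $t$. Lemmas 1, 4 and 5 yield
$$\mathbb E_t[\Phi_u(p^t)-\Phi_u(p^{t+1})]\ge s'-d\gamma s-\gamma\,\mathbb E_ty_t-\ell_t(u)-\rho_t.$$
Since $s\le2s'$, Lemma 5 also gives
$$s'-d\gamma s\ge(1-2d\gamma)s'\ge\frac{(1-2d\gamma)(1-3d\gamma)}{1+2d\gamma}\,\mathbb E_ty_t\ge(1-7d\gamma)\,\mathbb E_ty_t.$$
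Consequently,
$$(1-8d\gamma)\,\mathbb E_ty_t-\ell_t(u)\le\mathbb E_t[\Phi_u(p^t)-\Phi_u(p^{t+1})]+\rho_t.\tag{3}$$
Sum over $t$. The claim follows from $\Phi_u\ge0$, $\Phi_u(p^1)\le\sum_jw_jH_j$, and $\rho_t\le w_{t+1}$. $\square$

**Theorem 2.** *For every compact $\mathcal X\subset\mathbb R^d$, there is an algorithm, depending only on $\mathcal X$, such that for every $T$ and every sequence of linear losses with values in $[0,1]$ on $\mathcal X$,*
$$R_T=O\Big(d\sqrt{L^*\log(2+L^*)}+d^2\log(2d)\Big).$$
*The implied constant is universal.*

*Proof.* For a given $\gamma$, choose $\rho_j=\gamma_{j+1}^7$. Then $w_j=\gamma_j$ for $j\ge1$, and (1) gives $H_j\le8d(j+2)^3\ln(1/\gamma)$. Hence $K\le C(d/\gamma)\ln(1/\gamma)$ for a universal constant $C\ge1$.

Run TreeClip in epochs $i=0,1,\dots$, restarting its flow and its round counter each time. Epoch $i$ uses $\gamma^{(i)}=2^{-i}/(100d)$. Put
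$$K_i=\frac{Cd}{\gamma^{(i)}}\ln\frac1{\gamma^{(i)}},\qquad Y_i=\frac{K_i}{d\gamma^{(i)}}.$$
The epoch ends as soon as the loss observed during it reaches $Y_i$.

Let $u$ be a best action. Whether a round belongs to epoch $i$ is decided before that round, so we may sum (3) over the epoch, truncated at time $T$. The loss in the epoch is at most $Y_i+1$. Therefore
$$\mathbb E\sum_{t\in\text{epoch }i}\big(y_t-\ell_t(u)\big)\le\big(K_i+8d\gamma^{(i)}(Y_i+1)\big)\Pr[\text{epoch }i\text{ starts}]\le10K_i\Pr[\text{epoch }i\text{ starts}].$$

Let $I$ be the last epoch that starts, and let $Y=\sum_{t\le T}y_t$. We have $2K_i\le K_{i+1}\le3K_i$ and $K_i\le d\sqrt{CY_i\ln(1+Y_i)}$. If $I\ge1$, then $Y\ge Y_{I-1}$. It follows that
$$\sum_{i\le I}K_i\le2K_I\le2K_0+6d\sqrt{CY\ln(1+Y)}.$$
The function $\sqrt{x\ln(1+x)}$ is concave, being the geometric mean of two nonnegative concave functions. Since $\mathbb EY=L^*+R_T$, Jensen's inequality gives
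$$R_T\le20K_0+60d\sqrt{C(L^*+R_T)\ln(1+L^*+R_T)},$$
where $K_0=O(d^2\log(2d))$.

If $R_T\le L^*$, this is the stated bound. Otherwise $L^*+R_T\le2R_T$, and solving the inequality gives $R_T=O(d^2\log(2d))$. $\square$

In particular, if some action never incurs a loss, the expected total loss over infinitely many rounds is $O(d^2\log(2d))$.

**Computational Cost of TreeClip.** The partitions have size exponential in $d$, and Lemma 3 uses a fixed-point theorem. Our results concern the regret that is achievable, and we make no claim of polynomial running time.

## 4 Extension of TreeClip to Infinite Policy Classes

Theorem 1 allows the features to change with time, so it applies to contextual problems with nonparametric policy classes. For example, a Hölder ball of maps from a cube of contexts into the action set has entropy exponent below one when the smoothness exceeds the context dimension.

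**Theorem 3.** *Suppose that $\ln\mathcal N(\rho)\le A\rho^{-\alpha}$ for all $\rho\in(0,1]$, where $A\ge1$ and $\alpha>0$.*

*(i) If $\alpha<1$, there is $q=q(\alpha)$ such that, for each $\varepsilon\in(0,1]$, TreeClip can be tuned to satisfy*
$$\mathbb E\sum_{t=1}^Ty_t\le(1+\varepsilon)L^*+20A(100d/\varepsilon)^q\qquad\text{for all }T.$$

*(ii) If $\alpha\ge1$, there is such a class, with $d=2$ and $A=1$, on which every learner can be forced to incur expected loss $\frac12\sum_{t\le T}t^{-1/\alpha}$ while $L^*=0$. This sum diverges as $T\to\infty$.*

*Proof.* (i) Fix $\omega\in(1,1/\alpha)$. Choose $k=k(\alpha)$ so that $k\omega^{j-1}(1-\alpha\omega)\ge7(j+1)^2$ for all $j\ge1$. Take
$$\gamma=\frac\varepsilon{100d},\qquad\rho_j=\gamma^{k\omega^j},\qquad q=1+k\alpha.$$
Then $w_0(1+H_0)\le16A\gamma^{-q}$. For $j\ge1$,
$$w_j(1+H_j)\le(j+2)A\,\rho_{j-1}\rho_j^{-\alpha}\gamma_j^{-6}\le(j+2)A\gamma_j.$$
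Thus $K\le17A\gamma^{-q}$, and Theorem 1 gives the claim.

(ii) Let $\mathcal U=\{1,2\}^{\mathbb N}$. The distance between two sequences is $t^{-1/\alpha}$, where $t$ is the first position at which they differ. Partitioning by the first $\lfloor\rho^{-\alpha}\rfloor$ positions shows that $\ln\mathcal N(\rho)\le\rho^{-\alpha}$.

Let $x_t(u)=t^{-1/\alpha}\mathbf e_{u(t)}$. Draw $u^*$ uniformly and set $\theta_t=\mathbf e_{3-u^*(t)}$. Then $u^*$ has zero loss. The symbol $u^*(t)$ is independent of the past, so the learner's expected loss in round $t$ is $\frac12t^{-1/\alpha}$. $\square$

## 5 Lower Bounds for Fixed Action Sets

**Theorem 4.** *There are universal constants $c,C>0$ with the following property. Let $2\le d\le N\le2^d$ and $\Gamma=\ln(2N/d)$. There is a set of at most $N$ actions in $\mathbb R^d$ such that, for every $T\ge Cd\Gamma$ and every learner:*

*(i) some loss sequence forces $R_T\ge c\sqrt{dT\Gamma}$;*

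*(ii) some loss sequence with $L^*=0$ forces $R_T\ge c\,d\Gamma$.*

The proof is in Appendix C. Given $L\ge0$ and $T\ge\max\{L,Cd\Gamma\}$, we can use (i) for $\lfloor L\rfloor$ rounds followed by zero losses when $\lfloor L\rfloor\ge Cd\Gamma$, and use (ii) otherwise. This forces regret $\Omega(\sqrt{dL\Gamma}+d\Gamma)$ with $L^*\le L$. Taking $N=2^d$ shows that Theorem 2 is optimal up to its logarithmic factors.

Part (i) uses i.i.d. losses, so it also applies to stochastic linear bandits. It matches the $O(\sqrt{dT\log N})$ bound of [BCK12] whenever $N\ge d^2$, and the refinement of [Ito24] for all $N$ in the stated range. The products of simplices commonly used in finite-action lower bounds (see, e.g., [TSJ25]) lose a factor of up to $\sqrt{\log d}$. We avoid this loss by using products of nearly orthogonal codes.

## 6 Conclusion and Future Work

With exact bandit feedback and nonnegative linear losses, regret on every compact action set can be bounded in terms of the dimension and the optimal loss alone. For policy classes with polynomial metric entropy, bounded loss against a perfect policy can be guaranteed precisely when the entropy exponent is below one.

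Several questions remain. Our bounds for compact sets differ by logarithmic factors in $d$ and $L^*$. In particular, at $L^*=0$ the optimal loss lies between $\Omega(d^2)$ and $O(d^2\log d)$. We have not optimized the exponent $q(\alpha)$ in Theorem 3. It would also be useful to obtain an efficient algorithm, and high-probability guarantees against adaptive adversaries.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Identify a flow in $\mathcal P_t$ with its distribution on $\mathcal C_t$. Then $D$ is the Bregman divergence of a weighted sum of negative entropies of marginals, in which level $t$ has weight $\sum_{i\ge t}w_i>0$. The minimizer over the simplex is therefore strictly positive, and it belongs to $\mathcal P_t$.

Let $p^*$ be the point mass at $c_t(u)$. The first-order optimality condition gives
$$\langle p^+,g\rangle-g(u)\le D(p^*,p)-D(p^*,p^+)-D(p^+,p).$$
The ratio $p^+_c/p_c$ is the same for $c_t(u)$ and all its descendants. Hence $D(p^*,p)-D(p^*,p^+)=\Phi_u(p)-\Phi_u(p^+)$.

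Next, keep only level $j$ in $D(p^+,p)$. The variational formula for relative entropy gives
$$\langle p,g\rangle-\langle p^+,g\rangle-D(p^+,p)\le\langle p,g\rangle+w_j\ln\langle p,e^{-g/w_j}\rangle\le\frac{\langle p,g^2\rangle}{w_j},$$
where we used $e^{-x}\le1-x+x^2$ for $|x|\le1$. Adding the two displays proves the lemma. $\square$

*Proof of Lemma 2.* We use the determinant-doubling argument of [AK08]. Work in the span of the vectors, whose dimension $d'\le d$ we may assume positive. Choose $d'$ of the vectors with the largest absolute determinant, say $\Omega$. Multiply each by $\kappa$ to obtain an initial basis.

Process $i=1,\dots,n$ in order. If $\phi_i$ has a coefficient of absolute value greater than $2$ in the current basis, replace the corresponding basis vector by $\phi_i$ and add $i$ to $\mathcal B$. Each replacement more than doubles the absolute determinant, which starts at $\kappa^{d'}\Omega$ and never exceeds $\Omega$. Thus $|\mathcal B|\le d\log_2(1/\kappa)$.

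After step $i$, the coefficients of $\phi_i$ lie in $[-2,2]$. Each basis vector is either some $\phi_b$ with $b\in\mathcal B$ and $b\le i$, or $\kappa$ times a member of the family. Taking inner products with $\theta$ and using nonnegativity proves the inequality. $\square$

## Appendix B: Analysis of One Round: Proofs of Lemmas 4 and 5

For $c\in\mathcal C_{j-1}\cup\mathcal C_j$, write $m_c^{(j)}=\mathbb E_{z\sim\nu_c}\min\{\ell(z),h_j\}$. For $c\in\mathcal C_j$, define
$$G_j(c)=\sum_{e\in\mathcal E_j}\beta_e(c)\,W_e\big(m_e^{(j)}-m_{a(e)}^{(j)}\big),\qquad B_j=2\sum_{b\in\mathcal B_j}V_b\,m_b^{(j)}.$$

The contribution of the base queries to the expected estimate at $c\in\mathcal C_0$ is
$$\sum_{b\in\mathcal C_0}p_bf_b\,\phi_c^\top M_0^+\phi_b=\phi_c^\top M_0^+M_0\theta=f_c,$$
since $\phi_c$ lies in the range of $M_0$. Adding the other queries and writing $c_j=c_j(u)$, we obtain
$$\mathbb Eg(u)=f_{c_0}+\sum_{j=1}^t\big(G_j(c_j)-\delta_{c_j}B_j\big),\tag{4}$$
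$$\mathbb E\langle p,g\rangle=s+\sum_{j=1}^t\sum_{c\in\mathcal C_j}p_c\big(G_j(c)-\delta_cB_j\big).\tag{5}$$

### B.1 Supporting Lemmas

Throughout, $1\le j\le t$. Losses within a cell of level $j-1$ differ by at most $\rho_{j-1}=\gamma_jh_j\le h_j/2$. Hence, if one leaf of such a cell has loss above $h_j$, then all its leaves have loss above $h_j/2$.

**Lemma 6.** *For every $c\in\mathcal C_j$, we have $|G_j(c)-W_c(m_c-m_{a(c)})|\le2dr_js$.*

*Proof.* Let $e\in\mathcal E_j$ have parent $a$. Clipping changes $m_e-m_a$ by
$$\big|\mathbb E_{\nu_e}(\ell-h_j)_+-\mathbb E_{\nu_a}(\ell-h_j)_+\big|.$$
This is zero unless some leaf of $a$ has loss above $h_j$. In that case $m_a\ge h_j/2$, and the change is at most $\rho_{j-1}\le2\gamma_jm_a$.

Since $W_e\le V_a$, the change in $W_e(m_e-m_a)$ is at most $2\gamma_jf_a\le2r_js$, by Lemma 3(c). Sum over the at most $d$ spanner elements, using $|\beta_e(c)|\le1$. $\square$

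**Lemma 7.** *We have $0\le B_j\le2d\Lambda_js/\gamma_{j-1}$. Moreover, every $a\in\mathcal C_{j-1}$ satisfies*
$$V_a\min\{m_a,\rho_{j-1}\}\le B_j+2dr_js.$$

*Proof.* The first claim follows from $|\mathcal B_j|\le d\Lambda_j$ and $V_bm_b^{(j)}\le f_b\le s/\gamma_{j-1}$.

For the second, consider the cells $b\in\mathcal B_j$ listed no later than $a$. All of them have $V_b\ge V_a$. If one contains a leaf with loss above $h_j$, then $B_j\ge V_bh_j\ge V_a\rho_{j-1}$. Otherwise $V_bm_b^{(j)}=f_b$ for each of them, and Lemmas 2 and 3(c) give $V_am_a\le B_j+2d\gamma_js/\gamma_{j-1}$. $\square$

**Lemma 8.** *We have*
$$\sum_{c\in\mathcal C_j}p_c\delta_c\le2d\gamma_j,\qquad\sum_{c\in\mathcal C_j}p_cW_c(m_c-m_{a(c)})\ge-4dr_js.$$

*Proof.* A parent with $V_a=0$ contributes nothing to either sum, so consider $a\in\mathcal C_{j-1}$ with $V_a>0$. Let $U_a$ be the product of the factors of $a$ and its ancestors, and put $\xi_a=1-V_a/U_a\ge0$.

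The quantity $p_a\xi_a$ is at most the mass of the leaves of $a$ whose path has a factor below one at some level $i\ge j$. By Lemma 3(b),
$$\sum_ap_a\xi_a\le d\sum_{i\ge j}\gamma_i\le2d\gamma_j.\tag{6}$$

In the rest of the proof, $c$ ranges over the children of $a$. Since $V_a,V_c\le U_a$, we have $\delta_c\le1-V_c/U_a$. Hence $\sum_cp_c\delta_c\le p_a\xi_a$, and (6) gives the first claim.

For the second claim, put $\eta=W_a/V_a\le1$ and $k_c=W_c-\eta V_c$. Since $W_c=\min\{\eta V_a,V_c\}$ and $V_a\ge(1-\xi_a)V_c$,
$$-\xi_aV_c\le-(V_c-V_a)_+\le k_c\le(V_a-V_c)_+=\delta_cV_a.$$
The identities $\sum_cp_cV_c=p_aV_a$ and $\sum_cp_cf_c=p_af_a$ imply $\sum_cp_cV_c(m_c-m_a)=0$. As $m_c,m_a\ge0$, it follows that
$$\sum_cp_cW_c(m_c-m_a)=\sum_cp_ck_c(m_c-m_a)\ge-\xi_a\sum_cp_cf_c-f_a\sum_cp_c\delta_c\ge-2p_a\xi_af_a.$$
Now sum over $a$, using (6) and $f_a\le s/\gamma_{j-1}$. $\square$

### B.2 Proofs of Lemmas 4 and 5

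*Proof of Lemma 4.* Along the path of $u$, abbreviate $W_{c_j},V_{c_j},m_{c_j},\delta_{c_j}$ to $W_j,V_j,m_j,\delta_j$. Put $\zeta_j=m_j-\ell(u)$. Nonnegativity and the diameter bound give $\zeta_j\le\min\{m_j,\rho_j\}$. Also,
$$0\le W_{j-1}-W_j=(W_{j-1}-V_j)_+\le\delta_jV_{j-1}.$$
Since $f_{c_0}=W_0m_0$, summation by parts yields
$$\begin{aligned}
f_{c_0}+\sum_{j=1}^tW_j(m_j-m_{j-1})&=W_0\ell(u)+W_t\zeta_t+\sum_{j=1}^t(W_{j-1}-W_j)\zeta_{j-1}\\
&\le\ell(u)+\rho_t+\sum_{j=1}^t\delta_jV_{j-1}\min\{m_{j-1},\rho_{j-1}\}.
\end{aligned}$$
Combining this with (4) and Lemmas 6 and 7, we get
$$\mathbb Eg(u)\le\ell(u)+\rho_t+\sum_{j=1}^t4dr_js.$$
On the other hand, (5) and Lemmas 6, 7 and 8 give
$$\mathbb E\langle p,g\rangle\ge s-\sum_{j=1}^t(2d+4d+4d^2\Lambda_j)r_js.$$
The errors in these two bounds add up to at most $\sum_j14d^2\Lambda_jr_js$, which is at most $d\gamma s$ by (2). $\square$

*Proof of Lemma 5.* By Lemma 3(b), the leaves with $V_z=1$ have mass at least $1-2d\gamma$. Since $\sum_cp_c\sigma_c\le d$, the total weight of the base queries lies between $1-2d\gamma-d\gamma/2$ and $1$. Their weighted expected loss is $s'$.

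At level $j\ge1$ there are at most $2d+d\Lambda_j$ queries. Each has weight at most $\gamma_j^2V_c$, where $\nu_c$ is its distribution. By Lemma 3(c), its weighted expected loss is at most $\gamma_j^2f_c\le\gamma_js$. By (2), these queries have total weight at most $d\gamma$ and total weighted expected loss at most $d\gamma s$. This proves the first two claims.

For a base query at $b$, Lemma 3(a) and Cauchy–Schwarz give $|\phi_c^\top M_0^+\phi_b|\le1/\gamma$, so $|g|\le4/\gamma\le w_0$. Moreover, $\langle p,g^2\rangle=Z^2y^2\sigma_b/\tau_b^2$. Using $y^2\le y$, the base queries contribute to $\mathbb E[\langle p,g^2\rangle/w_J]$ at most
$$\frac\gamma8\sum_{b\in\mathcal C_0}\frac{Z}{\tau_b}\,p_bf_b\sigma_b\le\frac\gamma2\sum_{b\in\mathcal C_0}p_bf_b\sigma_b=s-s'.$$

For a query at level $j\ge1$, we have $|g|\le4\gamma_j^{-2}\min\{y,h_j\}\le w_j$. Therefore
$$\frac{g^2}{w_j}\le\frac{16\gamma_j^{-4}h_j\,y}{w_j}=16\gamma_jy\le\gamma y.$$
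These queries contribute at most $\gamma\,\mathbb Ey$ in total. $\square$

## Appendix C: Proof of Theorem 4

We do not optimize constants. Let $k_0=2^{2000}$, and let $d'$ be the largest power of two below $d$, so that $d'\ge d/2$.

If $d'<16k_0$ or $N<k_0d$, then $\Gamma=O(1)$ and the standard basis suffices. Part (i) is then the multi-armed lower bound of [ACFS02]. For (ii), give one random arm loss zero and all other arms loss one. From now on, assume $d'\ge16k_0$ and $N\ge k_0d$.

**Parameters.** We choose $m$ blocks of length $k=d'/m$, with $n$ words per block.

- If $N\le(d')^{32}$, take $m=1$ and $n=\min\{N,k^2\}$.
- Otherwise, let $m$ be the largest power of two in $[16,d'/k_0]$ with $(d'/m)^{2m}\le N$, and take $n=k^2$. By maximality, either $m=d'/k_0$ or $N<(k/2)^{4m}$.

In both cases $n^m\le N$, $n/k\ge k_0$, and $m\ln(n/k)=\Theta(\Gamma)$. Thus
$$T_0=\big\lfloor m^2k\ln(n/k)/1200\big\rfloor$$
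satisfies $T_0\ge k$ and $T_0=\Theta(d\Gamma)$.

**Actions and losses.** Consider the $k^2$ sign vectors $\big((-1)^{\mathrm{Tr}(az^3+bz)}\big)_{z\in\mathbb F_k}$, indexed by $a,b\in\mathbb F_k$. Any two distinct ones have inner product at most $2\sqrt k$ in absolute value, by the Carlitz–Uchiyama bound for cubic polynomials [CU57] and the orthogonality of characters. Let $\mathcal G$ consist of $n$ of them. The actions are the vectors $(1,x)$ with $x=(x^1,\dots,x^m)\in\mathcal G^m$, padded with zeros to dimension $d$.

Draw $X$ uniformly from $\mathcal G^m$, and fix $T\ge T_0$ and $\Delta=\sqrt{T_0/T}$. The rounds are independent given $X$. With probability $1/2$ the loss function is zero. Otherwise it is $(1-\varsigma x_iX_i)/2$, where $i$ is a uniform coordinate and $\varsigma$ is an independent sign with mean $\Delta$. This loss is linear in $(1,x)$ and takes values in $\{0,1\}$. Its mean is
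$$\mu(x)=\frac14\Big(1-\frac\Delta m\sum_{b=1}^m\chi_b(x)\Big),\qquad\chi_b(x)=\frac{\langle x^b,X^b\rangle}k.$$
Call block $b$ *correct* if $x^b=X^b$. Then $\chi_b=1$ for a correct block, and $\chi_b^2\le4/k$ otherwise. Since we average over loss sequences, we may assume that the learner is deterministic.

Let $P$ be the joint law of $X$ and the transcript $S$ when observations are Bernoulli with mean $\mu$ if $m=1$, and with mean $\max\{\mu,1/16\}$ if $m>1$. This is the true law when $m=1$ or $\Delta\le1/2$. Define $P_b$ in the same way, with $\chi_b$ replaced by zero. We use the standard inequality
$$P(E)\le\frac{\mathrm{KL}(P\|Q)+\ln2}{\ln(1/Q(E))}.\tag{7}$$

**One block.** The means under $P_b$ lie in $[1/16,1/2]$ and differ from those under $P$ by at most $\Delta|\chi_b|/(4m)$. The relative entropy of one observation is therefore at most $2\Delta^2\chi_b^2/m^2$.

Let $E_b$ be the event that block $b$ is correct in at least $\lceil T/k\rceil$ rounds. Stop when this count is reached, or at time $T$. Up to stopping, $\sum_t\chi_b^2\le4T/k+\lceil T/k\rceil\le6T/k$. By the chain rule, the stopped laws have relative entropy at most
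$$\frac{12\Delta^2T}{m^2k}\le0.01\ln(n/k).\tag{8}$$
Under $P_b$, the word $X^b$ is independent of the transcript, and at most $k$ words are used $\lceil T/k\rceil$ or more times in block $b$. Hence $P_b(E_b)\le k/n$. The event $E_b$ is determined by $X$ and the stopped transcript, so (7) gives $P(E_b)\le0.02$.

An incorrect block adds at least $\Delta/(8m)$ to the mean loss. Whenever $P$ is the true law, the expected regret is thus at least
$$\frac\Delta8\cdot0.98\,(1-1/k)\,T\ge\frac{\sqrt{T_0T}}{10}.$$
For $T\ge4T_0$, this proves (i). For $m=1$ and $T=T_0$, it proves (ii), since $X$ has zero loss when $\Delta=1$. Longer horizons in (ii) are handled by appending zero losses.

**Part (ii) with several blocks.** Let $m\ge16$, $n=k^2$ and $T=T_0$. We first bound the mutual information $I(X;S)$ under $P$.

Write $X^{-b}$ for the blocks other than $b$, and let $Q(\cdot\mid X^{-b})$ be the average of $P(\cdot\mid X^{-b})$ and $P_b(\cdot\mid X^{-b})$. Let $\mathcal L$ be the likelihood ratio of the stopped laws in (8). The ratio $P(S\mid X)/Q(S\mid X^{-b})$ is always at most $2n$, and outside $E_b$ it is at most $2\mathcal L$. Also,
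$$\mathbb E_P[\mathbf 1_{E_b}\ln\mathcal L]=\mathbb E_{P_b}[\mathbf 1_{E_b}\mathcal L\ln\mathcal L]\ge-1/e.$$
Consequently,
$$I(X^b;S\mid X^{-b})\le\mathbb E_P\ln\frac{P(S\mid X)}{Q(S\mid X^{-b})}\le\ln2+0.02\ln n+0.01\ln k+\frac1e\le0.1\ln k.$$
The blocks of $X$ are independent, so $I(X;S)\le\sum_bI(X^b;S\mid X^{-b})\le0.1\,m\ln k$.

Let $E$ be the event that some played action has more than $m/2$ correct blocks. If $X$ and $S$ were independent, its probability would be at most
$$T_0\,2^mn^{-m/2}\le4^mk^{2-m}\le k^{-m/2},$$
where we used $T_0\le2^mk^2$. Applying (7) with the product of the marginals gives $P(E)\le1/2$.

An action with at most $m/2$ correct blocks has $\mu\ge1/16$. Hence the true process and $P$ agree until $E$ occurs, and $E$ has the same probability under both. Outside $E$, every played action has mean loss at least $1/16$. The learner's expected loss is therefore at least $T_0/32=\Omega(d\Gamma)$, while $L^*=0$. $\square$
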